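# Sampling sets and prescribed zeros of a multifractional process with a continuous random Hurst function

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Moving Average Multifractional Process with Random Exponent (MAMPRE), denoted by $X$, arises when a continuous adapted process $H$ takes the place of the Hurst parameter of Fractional Brownian Motion. Ayache and Bouly showed that a Hölder continuous random $H$ can be estimated from regular grids. We ask from which compact sets $E\subset(0,1]$ of observation times $H$ can be recovered. A deterministic continuous $H$ is determined at every accumulation point of $E$. In the class of all continuous adapted Hurst functions, we prove that the values of $X$ on $E$ determine $H(\tau)$, for $\tau\in E$, if and only if every neighborhood of $\tau$ in $E$ has positive upper box dimension. The obstruction is that $H$ can cancel the noise: a MAMPRE vanishing on the whole of $E$ with positive probability exists, on a suitable filtered space, if and only if $E$ has upper box dimension zero. Among concave moduli of continuity satisfying a monotonicity condition, an integral test identifies the modulus of $H$ that this requires, up to a factor $1+\varepsilon$ in general and exactly for finite $E$. For instance, $X(1)$ can have an atom under the modulus $c\log\log(1/u)/\log(1/u)$ if and only if $c>1$.

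**Key Words.** Random Hurst function, identifiability, box dimension, controlled martingales, atoms.

**Mathematics Subject Classification (2020).** 60G22, 60G17, 60G30, 62M09

## 1 Introduction and background

Let $(\Omega,\mathcal F,(\mathcal F_s)_{s\in\mathbb R},\mathbb P)$ be a filtered probability space satisfying the usual conditions, and let $\{B(s)\}_{s\in\mathbb R}$ be a Brownian Motion in this filtration. Fractional Brownian Motion is a moving average of $dB$, and its roughness is fixed by one constant, the Hurst parameter. Multifractional processes, introduced in [4, 13], let this parameter vary in time. Ayache, Esser and Hamonier [3] observed that it may even be random and depend on $B$, provided that it is attached to the integration variable.

Fix constants $0<\underline H<\overline H<1$. A *Hurst function* is an adapted process $\{H(s)\}_{s\in\mathbb R}$ with continuous paths and values in $[\underline H,\overline H]$. The associated MAMPRE, also called Itô multifractional Brownian Motion, is the continuous version of

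$$X(t):=\int_{-\infty}^tK_H(t,s)\,dB(s),\qquad K_H(t,s):=(t-s)_+^{H(s)-1/2}-(-s)_+^{H(s)-1/2},\tag{1.1}$$

where $y_+^b:=y^b$ for $y>0$ and $y_+^b:=0$ otherwise.

The known results suggest that a random $H$ behaves like a deterministic one. Loboda, Mies and Steland [10] identified the Hölder exponents of $X$ with the values of $H$ when $H$ has a modulus of continuity $o(1/\log(1/u))$. For Hölder continuous $H$, Ayache and Bouly [1] obtained this at all points simultaneously. A stable analogue is studied by Mies and Sikkens [11]. On the statistical side, Ayache and Bouly [2] constructed a uniformly and strongly consistent estimator of a random Hölder continuous $H$. Mies and Wilkens [12] later reached the standard nonparametric rates for Hölder continuous Hurst functions. Both articles observe $X$ on regular grids.

In [2], the difficulty caused by the randomness of $H$ is attributed in part to the lack of information on the finite-dimensional distributions of $X$. We ask whether this difficulty is only technical. *Is there a set of observation times from which every deterministic Hurst function can be recovered, but not every random one?* To our knowledge this has not been considered.

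Such sets exist, and we characterize them. A compact set $E$ determines all deterministic Hurst functions at its accumulation points. It determines all random ones at $\tau\in E$ exactly when it has positive upper box dimension in every neighborhood of $\tau$. The reason is that the distributions of $X$ may have atoms. The process can even vanish with positive probability on a prescribed Cantor set of dimension zero. We also determine, with the sharp constant, how irregular $H$ must be for this to happen.

The mechanism is the following. Lowering $H$ by $\delta$, at distance $u$ from the next observation time, multiplies the effect of the noise by $u^{-\delta}$. This factor can tend to infinity while $\delta$ tends to zero. A short burst of amplified noise, stopped at the right moment, cancels the noise accumulated before it, except with probability of order $u^\delta$. Our integral test adds up these probabilities.

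Running a martingale until it hits a target is an old idea, used in Dudley's representation theorem [5]. Gurel-Gurevich, Peres and Zeitouni [9] use fast motion until zero is hit, followed by slow motion, on successive time scales to localize a controlled random walk. Our construction for finite sets adapts that strategy. In their uniformly elliptic setting, small ball probabilities still decay polynomially. Fabes and Kenig [6] constructed singular transition laws for diffusions with continuous coefficients. Conversely, absolute continuity under Hölder-type assumptions is proved in [7], and in [8] for Volterra equations.

For infinite sets a different construction is needed. A burst aimed at one point changes $X$ at all later points, and its kernel has a different exponent from the noise it should cancel. Moreover, the gaps of a Cantor set cannot be treated in chronological order. We make each small interval cancel its own contribution to the whole future, up to a summable error in a Hilbert norm. The remaining error is removed by a change of probability.

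**Remark 1.1** *In our existence statements the filtered probability space is part of the construction. As in the framework of [2], the filtration may be larger than the one generated by $B$. Hurst functions are only assumed to be continuous, unless more is stated. Theorem 2.4 shows that the cancellation is impossible under the Hölder condition of [2].*

Section 2 states the results. Sections 3 and 4 establish the limits on what a random Hurst function can do. Sections 5 and 6 construct the cancellation, first on one interval and then on a compact set. Section 7 completes the proofs.

## 2 Statement of the main results

We first fix some notation. Throughout, $E$ is a nonempty compact subset of $(0,1]$, and its *gaps* are the components of $(0,\max E)\setminus E$. Lebesgue measure is denoted by $|\cdot|$. The upper box dimension of a bounded set $A$ is

$$\overline{\dim}_BA:=\limsup_{u\to0}\frac{\log N(A,u)}{\log(1/u)},$$

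where $N(A,u)$ is the largest cardinality of a $u$-separated subset of $A$. We set

$$E^+:=\big\{\tau\in E:\ \overline{\dim}_B(E\cap U)>0\text{ for every open interval }U\ni\tau\big\}.$$

At an accumulation point $\tau$ of $E$, the local Hölder exponent of $X$ along $E$ is

$$\widetilde\alpha_{X,E}(\tau):=\liminf_{\substack{t,t'\to\tau\\ t,t'\in E,\ t\ne t'}}\frac{\log|X(t')-X(t)|}{\log|t'-t|}.\tag{2.1}$$

It is a Borel function of the restriction $X|_E$, and it is lower semicontinuous in $\tau$.

**Definition 2.1** *A modulus is a continuous, concave, nondecreasing function $w$ on $[0,1]$ with $w(0)=0$. It is regular if $u\mapsto u^{w(u)}$ is nondecreasing for small $u>0$. A Hurst function admits $w$ if, almost surely, $|H(s)-H(s')|\le w(|s-s'|)$ for all $s,s'\in[0,1]$. Finally,*

$$\mathcal I_w(E):=\int_0^{\max E}d_E(t)^{\,w(d_E(t))-1}\,dt,\qquad d_E(t):=\min\{e-t:\ e\in E,\ e\ge t\},\tag{2.2}$$

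*with the convention $0^{-1}=+\infty$.*

The first theorem answers the statistical question.

**Theorem 2.2**

*(i) For every MAMPRE one has, almost surely, $\widetilde\alpha_{X,E}(\tau)=H(\tau)$ for all $\tau\in E^+$. If $H$ is deterministic, or admits a modulus for which $w(u)\log(1/u)$ is bounded, the same holds at all accumulation points of $E$.*

*(ii) Let $\tau\in E\setminus E^+$ and $h_1,h_2\in(\underline H,\overline H]$. There are two MAMPREs whose Hurst functions equal $h_1$ and $h_2$, respectively, on a neighborhood of $\tau$ in $E$, and whose restrictions to $E$ have laws that are not mutually singular.*

*Consequently, for $\tau\in E$, there is a measurable function of $X|_E$ that equals $H(\tau)$ almost surely for every MAMPRE if and only if $\tau\in E^+$.*

Part (ii) also rules out estimators of $H(\tau)$ that are consistent in probability for every MAMPRE, since a subsequence would converge almost surely in both models. It rests on the following phenomenon.

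**Theorem 2.3** *There is a MAMPRE such that $\mathbb P(X=0\text{ on }E)>0$ if and only if $\overline{\dim}_BE=0$.*

The third theorem is the quantitative version.

**Theorem 2.4** *Let $w$ be a modulus.*

*(i) If $H$ admits $w$, then*

$$\mathbb P(X=0\text{ on }E)\le C\exp\big(-c\,\mathcal I_w(E)\big),$$

*where $c,C>0$ depend only on $\underline H$ and $w$. In particular, this probability is zero when $\mathcal I_w(E)=+\infty$.*

*(ii) If $w$ is regular and $\mathcal I_w(E)<+\infty$, then for every $\varepsilon>0$ there is a MAMPRE whose Hurst function admits $(1+\varepsilon)w$ and which satisfies $\mathbb P(X=0\text{ on }E)>0$.*

*(iii) If $E$ is finite, (ii) also holds with $\varepsilon=0$.*

We do not know whether $\varepsilon=0$ is always allowed for infinite sets. The theorem nevertheless gives exact thresholds in natural scales of moduli.

Indeed, if $|E|=0$ and $g_E(u)$ is the number of gaps longer than $u$, then $\mathcal I_w(E)=\int_0^1g_E(u)u^{w(u)-1}du$. Suppose that $g_E(u)\asymp\log^\beta(1/u)$ with $\beta\ge0$, and that

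$$w(u)=c\,\frac{\log\log(1/u)}{\log(1/u)}\quad\text{for small }u.$$

Then a MAMPRE whose Hurst function admits $w$ can vanish on $E$ with positive probability if and only if $c>1+\beta$. For sufficiency, apply (ii) to $w/(1+\varepsilon)$. Finite sets correspond to $\beta=0$, and every $\beta>0$ occurs for some Cantor set.

The constructions rely on an elementary property of hitting times.

**Proposition 2.5** *Let $y$ be an integrable $\mathcal F_s$-measurable random variable, and let $T$ be the time needed by $B(s+\cdot)-B(s)$ to hit $y$. For $v>0$ and $0<z\le\sqrt v$,*

$$\mathbb P(T>v\mid\mathcal F_s)\le\frac{|y|}{\sqrt v},\qquad\mathbb E\sqrt{T\wedge v}\le z+\mathbb E|y|\,\log\frac{\sqrt v}{z}.\tag{2.3}$$

The first bound follows from the reflection principle. The second follows by integrating $\mathbb P(\sqrt T>x)\le\min\{1,\mathbb E|y|/x\}$ over $(0,\sqrt v)$.

From now on, $c$ and $C$ denote positive deterministic constants that may change from line to line. We abbreviate Burkholder–Davis–Gundy as BDG.

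## 3 Roughness of $X$ along a set of observation times

This section proves Theorem 2.2 (i). We need two lemmas, which hold for every progressively measurable $H$ with values in $[\underline H,\overline H]$.

**Lemma 3.1** *Let $h_-\in[\underline H,\overline H]$, and assume that $H\ge h_-$ on an open interval $U\subset(0,2)$ with $|U|\le1$. Then, almost surely, $X$ is Hölder continuous of every order less than $h_-$ on compact subintervals of $U$.*

**Proof of Lemma 3.1** Let $t<t'$ lie in a fixed compact subinterval, and put $x=t'-t$. Split the integral below at $\inf U$ and at $t-x$, and use the mean value Theorem on the first two parts. For small $x$ this gives

$$\int|K_H(t',s)-K_H(t,s)|^2ds\le Cx^2+Cx^2\int_x^1y^{2h_--3}dy+C\int_0^{2x}y^{2h_--1}dy\le Cx^{2h_-}.$$

The BDG inequality and Kolmogorov's criterion conclude the proof. ■

**Lemma 3.2** *Let $0\le t<t'\le1$ and $x=t'-t$. Assume that $h_-\le H\le h_+$ on $[t,t']$, where $h_\pm$ are $\mathcal F_t$-measurable with values in $[\underline H,\overline H]$. Then*

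$$\mathbb P\big(|X(t')-X(t)|\ge x^{h_+}/2\ \big|\ \mathcal F_t\big)\ge c\,x^{4(h_+-h_-)}.\tag{3.1}$$

*If $H$ is deterministic, or admits on $[t,t']$ a modulus with $w(u)\log(1/u)$ bounded, the right-hand side can be replaced by a positive constant independent of $t,t'$.*

**Proof of Lemma 3.2** Write $X(t')-X(t)=A+M$, where $A$ is $\mathcal F_t$-measurable and $M=\int_t^{t'}(t'-s)^{H(s)-1/2}dB(s)$. The bracket of $M$ lies between $v_-:=x^{2h_+}/2$ and $v_+:=x^{2h_-}/(2\underline H)$. Hence

$$\mathbb E\big((A+M)^2\mid\mathcal F_t\big)\ge A^2+v_-,\qquad\mathbb E\big((A+M)^4\mid\mathcal F_t\big)\le C(A^2+v_+)^2.$$

By the Paley–Zygmund inequality, $(A+M)^2\ge v_-/2$ with conditional probability at least $c(v_-/v_+)^2$. This proves (3.1).

If $H$ is deterministic, $A+M$ is conditionally Gaussian with variance at least $v_-$, which gives a constant lower bound. If $H$ admits $w$, apply (3.1) with the bounds $h_-\vee(H(t)-w(x))$ and $h_+\wedge(H(t)+w(x))$. The resulting lower bound $cx^{8w(x)}$ stays away from zero. ■

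**Proof of Theorem 2.2 (i)** We use the following localization. Let $U$ be an interval as in Lemma 3.1 with rational endpoints. Let $h_-<h_+$ belong to a countable dense subset of $[\underline H,\overline H]$ containing both endpoints. On the event $\{h_-\le H\le h_+\text{ on }U\}$, the process $X$ coincides almost surely with the process obtained by truncating $H$ to $[h_-,h_+]$ on $U$. Only countably many such events are involved. Lemma 3.1 and the continuity of $H$ therefore give, almost surely, $\widetilde\alpha_{X,E}\ge H$ at all accumulation points of $E$.

For the converse, first fix a point $\tau$ with the following property:

$$\text{there is }d>0\text{ such that }\overline{\dim}_B(E\cap U)\ge d\text{ for all }U\ni\tau.\tag{3.2}$$

Localize with $U\ni\tau$ and $h_+-h_-<d/16$. Let $(E_k)$ be an increasing sequence of maximal $2^{-k}$-separated subsets of $E\cap U$. For infinitely many $k$, the set $E_{k+1}\setminus E_k$ has at least $2^{kd/2}$ points. Each of them is within $2^{-k}$ of $E_k$. Thus at least $2^{kd/2-1}$ intervals between consecutive points of $E_{k+1}$ have length in $[2^{-k-1},2^{-k}]$.

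By (3.1) and successive conditioning, the probability that none of these intervals satisfies

$$|X(t')-X(t)|\ge(t'-t)^{h_+}/2\tag{3.3}$$

is at most $\exp(-c2^{kd/4})$. So, almost surely, (3.3) holds for arbitrarily short intervals with endpoints in $E\cap U$. Letting $U$ shrink to $\tau$ and $h_\pm$ tend to $H(\tau)$, we obtain $\widetilde\alpha_{X,E}(\tau)\le H(\tau)$ almost surely.

The upper box dimension of a finite union is the largest of the dimensions of its members. By compactness, every compact subset of $E$ of positive dimension therefore contains a point satisfying (3.2). Such points are thus dense in $E^+$. Apply the preceding conclusion to a countable dense family of them. Since $\widetilde\alpha_{X,E}$ is lower semicontinuous and $H$ is continuous, the inequality extends to all of $E^+$.

In the two special cases, let $\tau$ be any accumulation point. Each $U\ni\tau$ contains arbitrarily many non-overlapping, arbitrarily short intervals with endpoints in $E$. Each satisfies (3.3) with conditional probability at least $c$, so the same argument applies. ■

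## 4 Upper bound for the probability of a prescribed value

Theorem 2.4 (i) will follow from the next lemma. The lemma also shows that $X(t)$, $0<t\le1$, has no atom at all when $\int_0^1u^{w(u)-1}du$ diverges.

**Lemma 4.1** *Assume that $H$ admits $w$. Put $\kappa:=\underline H/2$, and choose $u_0\in(0,1)$ with $w(u_0)\le\kappa/8$. There is $c>0$, depending only on $\underline H$, such that for $x\in\mathbb R$ and $0\le a<b\le1$ with $b-a\le u_0$,*

$$\mathbb P\big(X(b)=x\mid\mathcal F_a\big)\le\exp\Big(-c\int_0^{b-a}u^{w(u)-1}du\Big).\tag{4.1}$$

**Proof of Lemma 4.1** For $s\in[a,b)$, write $u=b-s$ and set

$$M(s):=-x+\int_{-\infty}^sK_H(b,s')\,dB(s'),\qquad\ell(s):=\max_{a\le s'\le s}\big(H(s')-w(b-s')\big).$$

The process $\ell$ is adapted, continuous and nondecreasing. It satisfies

$$\kappa\le\ell(s)\le\min_{[s,b]}H,\qquad H(s)\le\ell(s)+w(u).\tag{4.2}$$

Define $Y:=u^{-\ell}M$, $r:=u^{w(u)}$ and $\eta:=(Y^2+r^2)^{1/2}$. With $A:=\ell\log(1/u)$ and $\sigma:=u^{H-\ell}$, we have

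$$dY=Y\,dA+\sigma u^{-1/2}dB,\qquad dA\ge\kappa\frac{ds}u,\qquad r\le\sigma\le1.$$

Since $w(b-s)$ is nonincreasing in $s$, we also have $dr\ge-w(u)r\,ds/u\ge-\kappa r\,ds/(8u)$.

Let $G(y):=\int_y^\infty e^{-\kappa z^2/2}dz$. By Itô's formula, the finite variation part of $dG(\eta)$ is

$$-e^{-\kappa\eta^2/2}\Big[\frac{Y^2}\eta\,dA+\frac r\eta\,dr+\Big(\frac{\sigma^2r^2}{2\eta^3}-\frac{\kappa\sigma^2Y^2}{2\eta}\Big)\frac{ds}u\Big].$$

The expression in square brackets is at least

$$\Big[\frac\kappa2\Big(\frac{Y^2}\eta+\frac{r^4}{\eta^3}\Big)-\frac{\kappa\eta}8\Big]\frac{ds}u\ge\frac{\kappa\eta}4\,\frac{ds}u.$$

For the last step, put $z=r^2/\eta^2$ and note that $Y^2/\eta+r^4/\eta^3=\eta(1-z+z^2)\ge3\eta/4$. Moreover $G(\eta)\le G(0)e^{-\kappa\eta^2/2}$. Hence, with $c:=\kappa/(4G(0))$,

$$Z(s):=G(\eta(s))\exp\Big(c\int_a^s\frac{\eta(s')}{b-s'}\,ds'\Big)$$

is a nonnegative supermartingale. It has a finite limit $Z(b-)$, and $\mathbb E(Z(b-)\mid\mathcal F_a)\le G(0)$.

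By (4.2), the variable $u^{-\ell(s)}\int_s^bK_H(b,s')dB(s')$ has second moment at most $1/(2\kappa)$. On the event $\{X(b)=x\}$ it equals $-Y(s)$. Fatou's Lemma gives $\liminf_{s\to b}\eta(s)<+\infty$ almost surely on this event. Since $Z(b-)$ is finite, $\int_a^b\eta\,ds/u$ must then be finite, which forces $\liminf_{s\to b}\eta(s)=0$. Therefore, on $\{X(b)=x\}$,

$$Z(b-)=G(0)\exp\Big(c\int_a^b\eta\,\frac{ds}u\Big)\ge G(0)\exp\Big(c\int_0^{b-a}u^{w(u)-1}du\Big).$$

Taking conditional expectations yields (4.1). ■

**Proof of Theorem 2.4 (i)** Let $F\subset E$ be a finite set containing $\max E$. Apply (4.1) successively to the gaps of $F$, keeping only the final part of length $u_0$ of each longer gap. On the discarded parts, the integrand in (2.2) is at most $1/u_0$. Thus

$$\mathbb P(X=0\text{ on }E)\le\exp\big(c/u_0-c\,\mathcal I_w(F)\big).$$

Let $F$ increase to a countable dense subset of $E$ containing the right endpoints of all gaps. Then $d_F\to d_E$ outside a countable set, and Fatou's Lemma gives $\liminf\mathcal I_w(F)\ge\mathcal I_w(E)$. ■

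## 5 Cancellation of the noise produced on one interval

This section contains the central construction. Let $\mathcal H$ be a real separable Hilbert space, and let $\Phi:[0,1]\times[0,1/8]\to\mathcal H$ be a $C^\infty$ map such that

$$\|\partial_\delta^m\Phi(s,\delta)\|\le C_0\,8^m\,m!\quad\text{for all }m\ge0.\tag{5.1}$$

In the application, $\Phi(s,\delta)$ describes the effect on the whole future of noise produced at time $s$, while the Hurst function is lowered by $\delta$.

**Lemma 5.1** *Let $\gamma\in(0,1/6]$, and let $\beta$ be a Brownian Motion on $[0,1]$. There are $\delta_*\in(0,1/8]$, $n_*$ and $C$, depending only on $\gamma$ and $\Phi$, with the following property. For every integer $n\ge n_*$ and every $\bar\delta\in(0,\delta_*]$, there are a deterministic finite union of intervals $S\subset[0,1]$ and a process $\delta(\cdot)$, adapted to $\beta$ and with values in $[0,\bar\delta]$, such that:*

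*(a) $|S|\le n^{-\gamma}$, the process $\delta(\cdot)$ vanishes outside $S$ and at $0$ and $1$, and it is Lipschitz with constant $\bar\delta n^{14}$;*

*(b) with $R:=n^{1+6\gamma}$, the random vector $\Xi:=\int_0^1R^{\delta(s)/\bar\delta}\,\Phi(s,\delta(s))\,d\beta(s)$ satisfies*

$$\mathbb P\big(\|\Xi\|>n^{-3/2}\big)\le Cn^{-1-\gamma}.\tag{5.2}$$

**Proof of Lemma 5.1** Constants depend only on $\gamma$ and $\Phi$, and $n$ is assumed large.

*Step 1: extrapolation in the exponent.* Put $m:=\lceil\gamma\log n/\log(2e/\gamma)\rceil$. For $1\le i\le m$, set

$$\delta_i:=(1-\gamma i/m)\bar\delta,\qquad f_i:=\Phi(\cdot,\delta_i),\qquad R_i:=R^{\delta_i/\bar\delta},\qquad c_i:=\prod_{i'\ne i}\frac{\delta_{i'}}{\delta_{i'}-\delta_i}.$$

Since $\gamma\le1/6$ and $|c_i|\le(m/\gamma)^{m-1}/\big((i-1)!(m-i)!\big)$, we have

$$n^{1+4\gamma}\le R_i\le n^2,\qquad\sum_i(1+|c_i|)\le m+(2e/\gamma)^m\le Cn^\gamma.\tag{5.3}$$

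The $c_i$ are the Lagrange weights for evaluation at $\delta=0$. Apply the interpolation remainder formula to scalar products with unit vectors and use (5.1). If $\delta_*$ is small enough in terms of $\gamma$, this gives

$$\Big\|\Phi(s,0)-\sum_ic_if_i(s)\Big\|\le C_0(8\bar\delta)^m\le C_0n^{-3}.\tag{5.4}$$

*Step 2: definition of $\delta(\cdot)$.* Let $q:=\lceil n^\gamma\rceil$ and $p:=\lceil6/\gamma\rceil$. Starting from $0$, place consecutive intervals $I_1,\dots,I_J$ of lengths $v_1,\dots,v_J$. The first $q-1$ have length $1/q$, and each later one is half as long as its predecessor. Stop at the first $J$ with $v_J\le n^{-12}$. Then $J\le Cn^\gamma$, and the uncovered final part of $[0,1]$ has length $v_J$.

Divide $I_j$ into $pm$ equal parts. For $1\le l\le p$ and $1\le i\le m$, let $s^i_{j,l}$ be the left endpoint of part number $(l-1)m+i$. The *slot* $(i,j,l)$ is the interval starting at $s^i_{j,l}$ of length

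$$\sigma_j:=n^{-\gamma}v_j/(pm).$$

Let $S$ be the union of the slots. Note that $n^{-14}\le\sigma_j/4$ for all $j$.

Each slot receives a target $y^i_{j,l}$, known at the beginning of $I_j$. In the slot, $\delta(\cdot)$ first rises linearly from $0$ to $\delta_i$ in time $n^{-14}$. It then equals $\delta_i$ on a random interval $D^i_{j,l}$, called the *hold*. The hold ends when the increment of $\beta$ since its beginning hits $y^i_{j,l}$, or after time $\sigma_j/2$ if that comes first. Finally, $\delta(\cdot)$ returns linearly to $0$ in time $n^{-14}$. On the set $D^0$ of all remaining times, $\delta(\cdot)=0$. Property (a) is then satisfied.

It remains to specify the targets. For a deterministic continuous function $f$, real or $\mathcal H$-valued, put

$$U^i_j(f):=c_i\int_{I_j\cap D^0}f\,d\beta+R_i\sum_{l=1}^p\int_{D^i_{j,l}}\big(f(s)-f(s^i_{j,l})\big)\,d\beta(s).\tag{5.5}$$

The first term is a share of the ordinary noise. The second is the error due to the positive duration of the holds. Let $L^i_{j,1},\dots,L^i_{j,p}$ be the Lagrange basis polynomials for the nodes $s^i_{j,1},\dots,s^i_{j,p}$, and write $\Pi^i_jf:=\sum_lL^i_{j,l}f(s^i_{j,l})$. Define recursively

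$$y^i_{1,l}:=0,\qquad y^i_{j+1,l}:=-R_i^{-1}\,U^i_j(L^i_{j+1,l}).\tag{5.6}$$

For fixed $i$, the nodes in $I_{j+1}$ have spacing $v_{j+1}/p$, and $v_{j+1}\le v_j\le2v_{j+1}$. Hence, on $I_j$,

$$|L^i_{j+1,l}|\le C,\qquad|(L^i_{j+1,l})'|\le C/v_j,\qquad\|f_i-\Pi^i_{j+1}f_i\|\le Cv_j^p\le Cn^{-6}.\tag{5.7}$$

*Step 3: all targets are hit with high probability.* Set $a^i_j:=R_iv_j^{-1/2}\sum_l\mathbb E|y^i_{j,l}|$. By (2.3),

$$\mathbb E\,|D^i_{j,l}|^{1/2}\le n^{-2}\sqrt{v_j}+2(\log n)\,\mathbb E|y^i_{j,l}|.$$

By (5.7), each $L^i_{j+1,l}$ varies by at most $Cn^{-\gamma}$ on a slot of $I_j$. The BDG inequality in $L^1$, applied to (5.5), therefore gives

$$a^i_{j+1}\le C|c_i|+Cn^{-\gamma}\big(1+a^i_j\log n\big).$$

For large $n$, the coefficient of $a^i_j$ is at most $1/2$. Since $a^i_1=0$, it follows that $a^i_j\le C(1+|c_i|)$ for all $j$. By (2.3) and (5.3), the probability that some hold misses its target is at most

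$$\sum_{i,j,l}\frac{\mathbb E|y^i_{j,l}|}{\sqrt{\sigma_j/2}}=\sqrt{2pmn^\gamma}\,\sum_{i,j}\frac{a^i_j}{R_i}\le Cn^{3\gamma}n^{-1-4\gamma}=Cn^{-1-\gamma}.\tag{5.8}$$

*Step 4: the cancellation.* We have

$$\Xi=\Xi'+\sum_{i,j}\Big(U^i_j(f_i)+R_i\sum_lf_i(s^i_{j,l})\int_{D^i_{j,l}}d\beta\Big).\tag{5.9}$$

Here $\Xi'$ collects the integrals over the linear ramps, the integral over the uncovered final interval, and the error made by replacing $\Phi(s,0)$ with $\sum_ic_if_i(s)$. The Itô isometry and (5.4) give

$$\mathbb E\|\Xi'\|\le C\big(n^2(mJn^{-14})^{1/2}+n^{-6}+n^{-3}\big)\le Cn^{-3}.$$

Suppose that all targets are hit. By (5.6), the second term inside the parentheses in (5.9) vanishes for $j=1$ and equals $-U^i_{j-1}(\Pi^i_jf_i)$ for $j>1$. On this event, $\Xi$ therefore equals

$$\Xi'':=\Xi'+\sum_i\Big(\sum_{j<J}U^i_j\big(f_i-\Pi^i_{j+1}f_i\big)+U^i_J(f_i)\Big).$$

The Itô isometry gives $\mathbb E\|U^i_j(f)\|\le Cn^2\sqrt{v_j}\,\sup_{I_j}\|f\|$. Together with (5.7) and $v_J\le n^{-12}$, this yields

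$$\mathbb E\|\Xi''\|\le Cn^{-3}+CmJn^{-4}\le Cn^{-3}.$$

Markov's inequality and (5.8) prove (5.2). ■

## 6 Cancellation on a compact set

Let $F\subset(0,1]$ be a nonempty compact set with $|F|=0$, and let $0\le a<\min F$. Cut each component $(b',b)$ of $(a,\max F)\setminus F$ into the *cells* $[b-2u,b-u)$, where $u=2^{-j}(b-b')$ and $j\ge1$. Enumerate all the cells as $W_n=[t_n,t_n+u_n)$, with $u_1\ge u_2\ge\cdots$. They cover $(a,\max F)$ up to a null set, and

$$F\cap(t_n,t_n+2u_n)=\emptyset.\tag{6.1}$$

We assume that

$$\epsilon_n:=\frac{\log n}{\log(1/u_n)}\longrightarrow0.\tag{6.2}$$

Let $\widetilde B$ be a Brownian Motion on a filtered space with probability $\mathbb Q$. The goal of this section is the following lemma.

**Lemma 6.1** *Let $\gamma\in(0,1/6]$ and $h\in(\underline H,\overline H]$. Let $H_0$ be a deterministic Hurst function equal to $h$ on $[a,\max F]$. For every large $n_0$, there are a Hurst function $H$ and a progressively measurable process $\theta$ such that:*

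*(a) $H=H_0-\sum_{n\ge n_0}\varphi_n$, where $\varphi_n$ vanishes outside the interior of $W_n$, takes values in $[0,(1+6\gamma)\epsilon_n]$, and is Lipschitz with constant $(1+6\gamma)\epsilon_nn^{14}/u_n$;*

*(b) $\theta$ vanishes outside $[a,\max F]$, one has $\int\theta^2ds<+\infty$ almost surely, and for every $t\in F$,*

$$\int_{-\infty}^tK_H(t,s)\big(d\widetilde B(s)+\theta(s)\,ds\big)=0\quad\text{almost surely.}\tag{6.3}$$

The proof requires some preparation. Put $\lambda:=h+1/2\in(1/2,3/2)$, and define

$$\mathcal Kf(t):=\int_0^t(t-s)^{\lambda-1}f(s)\,ds,\qquad\mathcal D\psi(t):=\frac1{\Gamma(\lambda)\Gamma(2-\lambda)}\int_0^t(t-s)^{1-\lambda}\psi''(s)\,ds.$$

For each $t$, the map $f\mapsto\mathcal Kf(t)$ is continuous on $L^2$. If $\psi$ is smooth and vanishes near $0$, the Beta integral gives $\mathcal K\mathcal D\psi=\psi$.

Fix a smooth function $\chi$ equal to $0$ on $(-\infty,3/2]$ and to $1$ on $[2,+\infty)$, and set

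$$\Phi(s,\delta):=\mathcal D\big[\chi(\cdot)\,(\cdot-s)^{\lambda-1-\delta}\big].\tag{6.4}$$

This function vanishes on $[0,3/2]$, and we extend it by zero to negative arguments.

**Lemma 6.2** *The map $\Phi$ is $C^\infty$ from $[0,1]\times[0,1/8]$ into $L^2(\mathbb R_+)$ and satisfies (5.1). Moreover,*

$$|\Phi(s,0)(y)|\le C(1+y)^{-1-\lambda}\quad\text{for }s\in[0,1],\ y\ge0.\tag{6.5}$$

**Proof of Lemma 6.2** On $C_c^\infty(0,+\infty)$, the operator $\mathcal D$ is a Fourier multiplier of modulus $|\xi|^\lambda/\Gamma(\lambda)$. Plancherel's Theorem and Hölder's inequality give

$$\|\mathcal D\psi\|_2\le C\|\psi\|_2^{1-\lambda/2}\|\psi''\|_2^{\lambda/2}.$$

For $j\ge0$, let $\psi_j(y):=\big(\chi(2^{-j}y)-\chi(2^{-j-1}y)\big)(y-s)^{\lambda-1-\delta}$, where $\delta$ is now complex with $|\delta|\le1/4$. Then $\|\psi_j\|_2+2^{2j}\|\psi_j''\|_2\le C2^{j(\lambda-1/4)}$, so $\|\mathcal D\psi_j\|_2\le C2^{-j/4}$. The same estimate holds for each derivative in $s$. Thus $\Phi=\sum_j\mathcal D\psi_j$ is smooth in $s$, holomorphic in $\delta$, and bounded for $|\delta|\le1/4$. Cauchy's estimates give (5.1).

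The bound (6.5) is clear for $y\le3$. For $y>3$, observe that $\int_s^y(y-z)^{1-\lambda}(z-s)^{\lambda-1}dz$ is an affine function of $y$. Consequently,

$$\Gamma(\lambda)\Gamma(2-\lambda)\,\Phi(s,0)(y)=-\frac{d^2}{dy^2}\int_s^2(y-z)^{1-\lambda}(1-\chi(z))(z-s)^{\lambda-1}dz,$$

which is $O(y^{-1-\lambda})$ uniformly in $s$. ■

**Remark 6.3** *For any Hurst function and any $a\ge0$, the process $t\mapsto\int_{-\infty}^aK_H(t,s)d\widetilde B(s)$ has an $\mathcal F_a$-measurable $C^\infty$ version on $(a,+\infty)$. Indeed, locally uniformly in $t>a$, each $t$-derivative of the kernel is dominated by a deterministic function in $L^2(-\infty,a)$. The claim follows from the Itô isometry and the Sobolev embedding.*

**Proof of Lemma 6.1**

*Step 1: the Hurst function.* For $n\ge n_0$, apply Lemma 5.1 to the map (6.4), with

$$\bar\delta=(1+6\gamma)\epsilon_n,\qquad\beta(s)=\beta_n(s):=u_n^{-1/2}\big(\widetilde B(t_n+u_ns)-\widetilde B(t_n)\big).$$

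This is possible for large $n_0$ by (6.2). Denote the resulting process and set by $\delta^{(n)}$ and $S_n$. For $n<n_0$, put $\delta^{(n)}=0$ and $S_n=\emptyset$.

Define $\varphi_n(t_n+u_ns):=\delta^{(n)}(s)$ for $s\in[0,1]$, and $\varphi_n:=0$ elsewhere. These functions live on disjoint cells and tend uniformly to zero. For large $n_0$, the process $H$ in (a) is therefore a Hurst function.

*Step 2: representation of the remaining noise.* Set

$$\Xi_n:=\int_0^1u_n^{-\delta^{(n)}(s)}\,\Phi\big(s,\delta^{(n)}(s)\big)\,d\beta_n(s).$$

Since $u_n^{-\bar\delta}=n^{1+6\gamma}$, this is the vector of Lemma 5.1 when $n\ge n_0$. By (5.2) and the Borel–Cantelli Lemma, $\sum_n\|\Xi_n\|_2<+\infty$ almost surely.

Let $g_n(t):=u_n^{-1/2}\Xi_n\big((t-t_n)/u_n\big)$. This function is known at the end of $W_n$ and vanishes before that time, so it has a progressively measurable version. Also $\|g_n\|_2=\|\Xi_n\|_2$. By (6.4), (6.1) and a change of variables,

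$$\mathcal Kg_n(t)=\int_{W_n}K_H(t,s)\,d\widetilde B(s)\quad\text{for }t\in F.$$

To include the past, let $Y(t):=\int_{-\infty}^aK_H(t,s)d\widetilde B(s)$. Choose a smooth $\zeta$ that vanishes on a neighborhood of $(-\infty,a]$ and equals $1$ on $[\min F,+\infty)$. Using Remark 6.3, put $g_0:=\mathcal D(\zeta Y)$. Then $g:=\sum_{n\ge0}g_n$ is progressively measurable, vanishes before $a$, and belongs almost surely to $L^2[0,1]$. Furthermore,

$$\int_{-\infty}^tK_H(t,s)\,d\widetilde B(s)=\mathcal Kg(t)\quad\text{for }t\in F.\tag{6.6}$$

*Step 3: a drift that avoids the slots.* Let $S:=\bigcup_n(t_n+u_nS_n)$. We seek $\theta$ vanishing on $S$, so that it acts only where $H=h$. Define a deterministic operator on $L^2[0,1]$ by

$$\mathcal Af(t):=\sum_n\frac1{u_n}\int_{S\cap W_n}\Phi\Big(\frac{s-t_n}{u_n},0\Big)\Big(\frac{t-t_n}{u_n}\Big)f(s)\,ds.$$

Let $\mathcal M$ be the Hardy–Littlewood maximal operator. By (6.5), for $s\in W_n$,

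$$|\mathcal A^*f(s)|\le C\,\mathbb 1_S(s)\int_{t_n}^1\frac{|f(t)|\,dt}{u_n\big(1+(t-t_n)/u_n\big)^{1+\lambda}}\le C\,\mathbb 1_S(s)\inf_{W_n}\mathcal Mf.$$

Since $|S\cap W_n|\le n_0^{-\gamma}|W_n|$, the maximal inequality gives $\|\mathcal A\|\le Cn_0^{-\gamma/2}\le1/2$ for large $n_0$. The same bound holds for the absolute value of the kernel. Fubini's Theorem, (6.4) and (6.1) then give

$$\mathcal K\mathcal Af=\mathcal K(\mathbb 1_Sf)\quad\text{on }F.\tag{6.7}$$

The value $\mathcal Af(t)$ depends only on the values of $f$ before $t$. Hence $f:=-\sum_{j\ge0}\mathcal A^jg$ is progressively measurable, vanishes before $a$, and is almost surely in $L^2[0,1]$. Set $\theta:=f\,\mathbb 1_{[a,\max F]\setminus S}$. By (6.7),

$$\mathcal K\theta=\mathcal K(f-\mathcal Af)=-\mathcal Kg\quad\text{on }F.$$

As $H=h$ wherever $\theta\ne0$, this identity and (6.6) prove (6.3). ■

## 7 Final steps of the proofs of Theorems 2.2, 2.3 and 2.4

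**Lemma 7.1** *Let $H$ be a Hurst function. Let $\theta$ be progressively measurable, vanish outside $[0,2]$, and satisfy $\int\theta^2ds<+\infty$ $\mathbb Q$-almost surely. There are a probability $\mathbb P$ equivalent to $\mathbb Q$, a $\mathbb P$-Brownian Motion $B$, and an event $\Omega_1$ with $\mathbb Q(\Omega_1)>2/3$, such that the MAMPRE associated with $(H,B)$ satisfies, for every $t$,*

$$X(t)=\int_{-\infty}^tK_H(t,s)\big(d\widetilde B(s)+\theta(s)\,ds\big)\quad\text{almost surely on }\Omega_1.$$

**Proof of Lemma 7.1** Choose $\Lambda$ such that $\Omega_1:=\{\int\theta^2ds<\Lambda\}$ has $\mathbb Q$-probability greater than $2/3$. Let $\theta'$ equal $\theta$ until $\int_0^t\theta^2ds$ reaches $\Lambda$, and zero afterwards. Put

$$B(t):=\widetilde B(t)+\int_0^t\theta'\,ds,\qquad\frac{d\mathbb P}{d\mathbb Q}:=\exp\Big(-\int\theta'\,d\widetilde B-\frac12\int(\theta')^2ds\Big).$$

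Novikov's condition holds, and Girsanov's Theorem gives the result. ■

We also note that $\overline{\dim}_BF=0$ implies both $|F|=0$ and (6.2). Indeed, the right endpoints of the components of length at least $u$ are $u$-separated. Each component contains at most $\log_2(1/u)$ cells of length at least $u$. Hence $n\le N(F,u_n)\log_2(1/u_n)=u_n^{-o(1)}$.

**Proof of Theorem 2.3** If $\overline{\dim}_BE=0$, apply Lemma 6.1 with $F=E$, $a=0$ and $H_0\equiv\overline H$, and then apply Lemma 7.1. By continuity, $X$ vanishes on all of $E$ almost surely on $\Omega_1$, and $\mathbb P(\Omega_1)>0$.

If $\overline{\dim}_BE>0$, then $E^+$ contains a point $\tau$, as shown in Section 3. By Theorem 2.2 (i), $\widetilde\alpha_{X,E}(\tau)$ is almost surely finite. It would be infinite if $X$ vanished on $E$. ■

**End of the proof of Theorem 2.2** Let $\tau\in E\setminus E^+$. A neighborhood of $\tau$ in $E$ has dimension zero and so has empty interior in $\mathbb R$. We can therefore choose $0<a'<\tau<b<2$, with $a',b\notin E$, such that the compact set $F:=E\cap(a',b)$ has dimension zero. Fix $a\in(a',\min F)$.

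For $i=1,2$, take a deterministic Hurst function equal to $\overline H$ outside $(a',b)$ and to $h_i$ on $[a,\max F]$. Lemma 6.1, applied with the same $\widetilde B$, gives pairs $(H^i,\theta^i)$ with $H^i=h_i$ on $F$.

We next remove the memory after time $b$. By Remark 6.3,

$$Y^i(t):=\int_{-\infty}^bK_{H^i}(t,s)\big(d\widetilde B(s)+\theta^i(s)\,ds\big)$$

is smooth for $t>b$ and is $\mathcal F_b$-measurable. Choose a smooth $\zeta$ that vanishes on a neighborhood of $(-\infty,b]$ and equals $1$ on $E\cap(b,2)$. Add to $\theta^i$ the process $-\mathbb 1_{[b,2]}\mathcal D(\zeta Y^i)$, where $\mathcal D$ is now defined with $\lambda=\overline H+1/2$. For $t\in E$, we then have

$$\int_{-\infty}^tK_{H^i}(t,s)\big(d\widetilde B(s)+\theta^i(s)\,ds\big)=\begin{cases}\int_{-\infty}^tK_{\overline H}(t,s)\,d\widetilde B(s),&t<a',\\[2pt]0,&t\in F,\\[2pt]\int_b^t(t-s)^{\overline H-1/2}\,d\widetilde B(s),&t>b.\end{cases}$$

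The right-hand side does not depend on $i$. Lemma 7.1 thus gives MAMPREs $X^i$, under probabilities $\mathbb P^i$ equivalent to $\mathbb Q$, such that $\mathbb Q(X^1=X^2\text{ on }E)>1/3$.

Suppose that a Borel subset of $C(E)$ contained $X^1|_E$ with $\mathbb P^1$-probability one and $X^2|_E$ with $\mathbb P^2$-probability zero. Both statements would then hold under $\mathbb Q$, which is a contradiction. This proves (ii). The last assertion of the theorem follows from (i), and from (ii) with $h_1\ne h_2$. ■

**End of the proof of Theorem 2.4** We use the following consequence of concavity. A function with values in $[0,w(\varrho)]$ and Lipschitz constant $w(\varrho)/\varrho$ admits $w$. A sum of such functions living on disjoint intervals, with possibly different values of $\varrho$, equals their supremum and so also admits $w$.

*Part (ii).* Finiteness of $\mathcal I_w(E)$ implies $|E|=0$. Form the cells with $F=E$ and $a=0$. On $W_n$, the function $d_E$ runs over $(u_n,2u_n]$. Since $w$ is regular, $W_n$ contributes at least $u_n^{w(u_n)}\log2$ to (2.2) for large $n$.

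The sequence $u_n^{w(u_n)}$ is thus summable and eventually nonincreasing. It is therefore at most $1/n$ for large $n$. Equivalently, $\epsilon_n\le w(u_n)$, and (6.2) follows.

Put $\varrho_n:=u_nn^{-14}$. Regularity gives $\varrho_n^{w(\varrho_n)}\le u_n^{w(u_n)}$, that is, $w(u_n)\le(1+14\epsilon_n)w(\varrho_n)$. Choose $\gamma\in(0,1/6]$ with $6\gamma<\varepsilon$. For large $n$,

$$(1+6\gamma)\epsilon_n\le(1+\varepsilon)\,w(\varrho_n).$$

Hence the Hurst function of Lemma 6.1, with $H_0\equiv\overline H$ and $n_0$ large, admits $(1+\varepsilon)w$. Lemma 7.1 concludes the proof.

*Part (iii).* Here each point of $E$ can be treated directly. For large $k$, put

$$x_k:=2^{-k},\qquad p_k:=\max\big\{x_k^{w(x_k)},k^{-2}\big\},\qquad\varrho_k:=x_kk^{-4},\qquad\delta_k:=\frac{\log p_k}{\log\varrho_k}.$$

The assumptions imply $\sum_kp_k<+\infty$. By regularity, $\varrho_k^{\delta_k}=p_k\ge\varrho_k^{w(\varrho_k)}$, so $\delta_k\le w(\varrho_k)$. Since $\delta_k=O(k^{-1}\log k)$, we also have

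$$p_k\le x_k^{\delta_k}\le2p_k\quad\text{for large }k.\tag{7.1}$$

Fix $b\in E$, and let $M(s):=\int_{-\infty}^sK_H(b,s')dB(s')$. For each $k\ge k_0$, starting at time $b-2x_k$, lower $H$ linearly from $\overline H$ to $\overline H-\delta_k$ in time $\varrho_k$. Hold it there until $M$ hits zero, but for at most time $x_k/2$. Then raise it linearly to $\overline H$ in time $\varrho_k$.

Do this before every point of $E$, with $2x_{k_0}$ smaller than every gap, and put $H=\overline H$ elsewhere. For large $k_0$, this defines a Hurst function admitting $w$.

Let $A_k$ be the event that $M$ hits zero during hold $k$. By (7.1) and $p_k\ge k^{-2}$, the bracket of $M$ increases by at most $Cx_k^{2\overline H}$ between the end of hold $k-1$ and the beginning of hold $k$. During hold $k$, the process $M$ is a deterministically time-changed Brownian Motion, with available variance at least $cx_k^{2\overline H}p_k^{-2}$. If $T$ is the end of hold $k_0$, then (2.3) gives

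$$\mathbb P(A_{k-1}\setminus A_k\mid\mathcal F_T)\le Cp_k\quad\text{for }k>k_0.$$

Take $k_0$ so large that these bounds sum to at most $1/2$. The event $A_{k_0}$ has almost surely positive conditional probability given $\mathcal F_{b-2x_{k_0}}$. The same is therefore true of $\bigcap_{k\ge k_0}A_k$. On this event, $M$ has zeros accumulating at $b$, so $X(b)=0$. Successive conditioning over the finitely many points of $E$ gives $\mathbb P(X=0\text{ on }E)>0$. ■
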